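# On the Limits of Wide Sparse Autoencoders: A Universal Lower Bound and Matching Constructions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse autoencoders (SAEs) are used to undo superposition, and a common response to poor recovery is to make them wider. Cui et al. (2026) showed that the SAE built from the true dictionary shrinks features, and that it becomes exact as the probability $1-S$ of a feature being active tends to zero. They proposed reweighting the loss as a remedy. In this paper, we bound what any remedy can achieve. For every superposition matrix, every ReLU, JumpReLU or gated SAE whose width $n_m$ is at least the number of features, and every linear readout of its latents, the ground truth loss on features with uniform amplitudes is at least
$$n_m^{-O\left(\log\frac1{1-S}+\log\log n_m\right)}.$$
No bound on the weights is assumed. As $S\to1$, the loss can vanish to order at most $\log_2n_m+\log_2\log_2n_m+3$ in $1-S$, and on the polygon geometry we attain order $\log_2n_m-6$. The bound is also tight, up to a constant factor in the exponent, for polynomially overcomplete dictionaries. Finally, we show that Top-$k$ SAEs escape it, which separates them exponentially from the other three architectures.

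## 1 Introduction

Under the superposition hypothesis, a network stores $n$ sparse features in $n_p<n$ dimensions (Elhage et al., 2022). An SAE tries to read them back with one wide layer of sparsely firing units (Gao et al., 2024; Rajamanoharan et al., 2024a;b).

Cui et al. (2026) studied when this succeeds. They analyzed the closed-form encoder $W_m=W_p^\top$, where $W_p$ is the superposition matrix. On a polygon this encoder is exact when one feature is active, and it shrinks the features when two are active. Its ground truth loss is therefore of order $(1-S)^2$ as the sparse factor $S$ tends to 1. They proposed a reweighted objective (WSAE), argued that the benefit of width levels off, and regarded ReLU, JumpReLU and Top-$k$ as theoretically similar. Their analysis concerns one encoder, so it leaves a question open: *how small can the ground truth loss be, over all weights, all training objectives and all ways of linearly combining the latents?*

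We show that the answer is governed by $(1-S)^{\log_2n_m}$. In other words, each doubling of the width buys about one more power of $1-S$. The main difficulty is that large weights are useful. Nearly identical units with huge coefficients can cancel to test whether two quantities are equal, and our own constructions use this. A lower bound must therefore survive arbitrary cancellation. We work with the on/off states of the units, which do not depend on the size of the coefficients, and reduce the problem to one about sparse polynomials on the Boolean cube.

Our contributions are the following.

- We prove a lower bound on the ground truth loss for every superposition matrix and every ReLU, JumpReLU or gated SAE, with arbitrary weights, biases and readout (Theorem 1). It applies to every reweighting of the training loss.
- We match it on polygons, including the leading constant of the exponent as $S\to1$ (Theorem 2). We match it up to a constant factor in the exponent under strong superposition (Theorem 3).
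- We show that a Top-$k$ SAE of width $2n$ can reach an accuracy for which the other architectures need exponential width (Theorem 4).

## 2 Related Works

### 2.1 Feature Recovery under Superposition

O'Neill et al. (2025) proved that a linear-nonlinear encoder has a nonzero amortization gap, and Barin-Pacela et al. (2026) measured this gap experimentally. Garg et al. (2026) nearly determined the dimension needed to read each feature with one linear probe, and extended their lower bound to probes with a bias and a nonlinearity. Ivanitskiy et al. (2026) gave support recovery guarantees for the tied ReLU model. Basu Roy Chowdhury and Weiner (2026) bounded the loss of tied models with power activations.

These theorems give each feature a single unit. In this paper, a feature may be assembled from any number of latents, and we quantify the loss as a function of that number. We know of no earlier bound of this kind that holds for every superposition matrix.

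### 2.2 Lower Bounds for One Hidden Layer

Bamberger et al. (2023) showed that one hidden ReLU layer cannot recover all signed 1-sparse vectors with small relative error, at any width. Their obstruction uses both signs and all scales, so it does not bound the mean squared error on bounded nonnegative features. Safran et al. (2024) proved width lower bounds for approximating the maximum with one hidden layer, assuming exponentially bounded weights.

Our proofs borrow several ideas. The halving argument in Lemma 1 is a version of the partial identification of Wigderson and Yehudayoff (2012), and the gain from restricting to short sets is in the spirit of Lovett and Zhang (2015). Our constructions use the rule of Sudocodes (Sarvotham et al., 2006) that equal measurements certify a value, together with the codes of Kautz and Singleton (1964). The main new step is Lemma 2, which links an SAE with unbounded weights to a sparse polynomial.

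## 3 Preliminaries & Mathematical Formulations

**Notations.** We follow Cui et al. (2026). The ground truth features are $x\in\mathbb R^n$. The polysemantic features are $x_p=W_px$, where $W_p\in\mathbb R^{n_p\times n}$ and $n>n_p\ge1$. We write $e_i$ for the standard basis vectors, $\mathbf 1$ for the all-one vector, $1[\cdot]$ for an indicator, and $\bar x$ for the mean of the entries of $x$.

**Sparsity of ground truth features.** The $x_i$ are independent. Each is $0$ with probability $S\in[0,1)$, and is otherwise *active* and uniform on $(0,1]$. This is the law used by Elhage et al. (2022) and in the synthetic experiments of Cui et al. (2026).

**Superposition of features.** Let $V$ be the row space of $W_p$, and let $\Delta_i$ be the Euclidean distance from $e_i$ to $V$. Thus $\Delta_i=0$ exactly when $x_i$ is a linear function of $x_p$. The trace of the projection onto $V^\perp$ gives
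$$\sum_i\Delta_i^2\ge n-n_p. \tag{1}$$
We call $W_p$ a *polygon* if $n=n_p+1$ and its columns are unit vectors with pairwise inner products $-1/(n-1)$. This regular simplex is the block used in the proofs of Cui et al. (2026). For a polygon, $V=\mathbf 1^\perp$.

**Threshold SAEs.** A *threshold SAE* of width $n_m$, together with its readout, is a map
$$\hat x=H_0(x_p)+\sum_{j=1}^{n_m}H_j(x_p)\,1[\ell_j(x_p)>0], \tag{2}$$
where $H_j:\mathbb R^{n_p}\to\mathbb R^n$ and $\ell_j:\mathbb R^{n_p}\to\mathbb R$ are arbitrary affine maps. We call the indicators *gates*. Equation (2) covers every affine readout of the latents of a ReLU or JumpReLU SAE, with or without biases. It also covers gated SAEs with the usual shared encoder directions. The reordering and zero padding allowed by Cui et al. (2026) are special readouts.

**Feature recovery.** The ground truth loss is $\mathcal L_{\rm GT}=\mathbb E\|x-\hat x\|^2$. Let $\mathcal L^*(W_p,n_m,S)$ be its infimum over threshold SAEs of width $n_m$. For a tied, bias-free ReLU SAE and a weight matrix $\Gamma$, the reweighted training loss is
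$$\mathcal L_{\rm WSAE}=\mathbb E\big\|\Gamma\,[x_p-W_m^\top\mathrm{ReLU}(W_mx_p)]\big\|^2 .$$

## 4 Theoretical Results

Section 4.1 gives the lower bound, Section 4.2 shows that it is tight, and Section 4.3 treats Top-$k$. The proofs are in Appendix A, and Appendix B discusses the scope of the results.

### 4.1 Width Cannot Reduce the Ground Truth Loss Much Faster than a Power Law

Narrow SAEs can be padded with unused units, so we take $n_m\ge n$.

**Theorem 1 (Universal lower bound).** *There is an absolute constant $C$ with the following property. Let $n_m\ge n$, and put*
$$K=\log_2n_m+\log_2\log_2n_m+3,\qquad D=\min\Big\{n,\ \Big\lceil\frac{\ln(4n_m)}{1-S}\Big\rceil\Big\}.$$
*For every $W_p$, every threshold SAE of width $n_m$ and every feature $i$,*
$$\mathbb E(x_i-\hat x_i)^2\ \ge\ \Delta_i^2\,(1-S)^K D^{-CK}.$$
*Consequently, $\mathcal L^*(W_p,n_m,S)\ge(n-n_p)(1-S)^KD^{-CK}$.*

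The two terms in $D$ give two readings of the theorem. The second term gives, for all $S$ and an absolute constant $C'$,
$$\mathcal L^*\ \ge\ (n-n_p)\Big(\frac{1-S}{\ln(4n_m)}\Big)^{C'\log_2 n_m},$$
which is the bound in the abstract. The first term does not involve $S$. It shows that $\mathcal L^*$ vanishes to order at most $K$ as $S\to1$, even if the weights are chosen anew for each $S$.

Theorem 1 also limits exact recovery. An SAE that is exact on all $k$-sparse vectors in $[0,1]^n$ has loss $O((1-S)^{k+1})$ as $S\to1$. Hence $k+1\le K$, that is,
$$n_m\log_2n_m\ge2^{k-2}.$$
This holds even when there is only one more feature than there are dimensions.

### 4.2 Each Doubling of Width Buys One Order of Sparsity

We first show how extra latents can undo shrinking.

**Example 1 (Ties reveal the shrinkage).** Take the polygon with $n=4$ and $x=(0.8,0.4,0,0)^\top$. The closed-form encoder returns $(2/3,\,2/15,\,0,\,0)^\top$. The vector
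$$v=\bar x\mathbf 1-x=(-0.5,-0.1,0.3,0.3)^\top$$
is a linear function of $x_p$. Almost surely, two of its entries are equal only if both features are inactive, and their common value is then $\bar x$. The tie therefore gives $x=0.3\cdot\mathbf 1-v$ exactly.

One layer can search for such ties by inclusion–exclusion, with three ReLU units for each subset of the coordinates searched. Theorem 1 shows that this method is close to optimal.

**Theorem 2 (Optimal order on polygons).** *Let $W_p$ be a polygon with $n\ge12$, and let $4n\le n_m\le2^n$. There is a tied, bias-free ReLU SAE of width $n_m$, with $\mathcal L_{\rm WSAE}=0$ for every $\Gamma$, whose latents have a linear readout with*
$$\mathcal L_{\rm GT}\le n\log_2(n_m)\,(1-S)^{\log_2n_m-6}.$$
*Hence, as $S\to1$, every limit point of $\log\mathcal L^*/\log(1-S)$ lies between $\log_2n_m-6$ and $\log_2n_m+\log_2\log_2n_m+3$.*

The order 2 of the closed-form encoder can thus be raised to $(1+o(1))\log_2n_m$, and no further.

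A polygon has only one excess feature. The same law holds when the features greatly outnumber the dimensions and many of them are active at once.

**Theorem 3 (Optimal scaling under strong superposition).** *Fix $c\in(0,1)$, and let $n_p$ be sufficiently large in terms of $c$. Suppose that*
$$n_p<n\le n_p^{1/c},\qquad (1-S)\,n\le n_p^{1-c},\qquad n^2\le n_m\le2^{n_p^{c/4}}.$$
*Then, with constants depending only on $c$,*
$$\inf_{W_p}\mathcal L^*(W_p,n_m,S)=(1-S)^{\Theta(\log n_m)}.$$
*The upper bound is achieved by a linear readout of a tied, bias-free ReLU SAE with $\mathcal L_{\rm WSAE}=0$ for every $\Gamma$.*

In this regime, if $n_m$ and $1/(1-S)$ are polynomial in $n$, the best possible loss is $n^{-\Theta(\log n)}$.

### 4.3 Top-$k$ SAEs Escape the Lower Bound

A Top-$k$ activation keeps exactly $k$ largest pre-activations, breaking ties arbitrarily. Its threshold depends on the input, so it is not of the form (2).

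**Theorem 4 (Exponential separation).** *Let $W_p$ be a polygon with $n$ large, and let $S\ge1/2$. There is a Top-$k$ SAE of width $2n$, with biases and $k=n+1$, whose latents have an affine readout with $\mathcal L_{\rm GT}\le n(1-S)^n$. Every threshold SAE meeting this bound has width $2^{\Omega(n/\log n)}$. If $1-S\le1/n$, it has width $2^{\Omega(n)}$.*

## 5 Conclusion

We bounded the ground truth loss of threshold SAEs over all weights, and hence over all training objectives. Once latents may be combined linearly, width can keep improving recovery, at a best rate of about one power of $1-S$ per doubling. Reweighting cannot pass this limit, while a Top-$k$ activation can.

Two gaps remain. Theorem 2 leaves an additive $\log_2\log_2n_m+9$ in the order. For constant $S$, we do not know whether the $\log\log n_m$ in the exponent of the lower bound is needed.

## Appendix A Proofs

Write $\rho=1-S$ and $m=n_m$. Let $\mu_1=S\delta_0+\rho\,\mathrm{Leb}_{[0,1]}$, so that $x$ has law $\mu=\mu_1^{\otimes n}$.

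### A.1 Proofs Related to Section 4.1

Here $m\ge n\ge2$ and $D\ge2$. Fix a feature $i$, and regard all maps in (2) as functions of $x$. The error is
$$g(x)=x_i-\hat x_i=g_0(x)-\sum_{j=1}^mg_j(x)\,1[\ell_j(x)>0].$$
The $g_j$ are affine, with gradients $h_0\in e_i+V$ and $h_1,\dots,h_m\in V$. Therefore
$$\Big\|h_0-\sum_{j=1}^m\chi_jh_j\Big\|\ge\Delta_i\qquad\text{for all real }\chi_1,\dots,\chi_m. \tag{3}$$

By (3), the slope of the error is large whatever the states of the gates. It may, however, be large only along inactive features, where the loss does not see it. We show that activating at most $K$ further features makes it visible.

**Local coordinates.** Let $x^0\in[0,1]^n$ be a *background* with support $B$. Put $\epsilon_l=1$ if $x^0_l<1/2$, and $\epsilon_l=-1$ otherwise. For $y\in[0,2]^n$, define
$$X(y)=x^0+\tfrac14\sum_{l=1}^n\epsilon_ly_le_l\in[0,1]^n,\qquad \ell_j(X(y))=\alpha_{j0}+\sum_{l=1}^n\alpha_{jl}y_l .$$
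For $l\ge1$, the magnitude $|\alpha_{jl}|$ does not depend on $x^0$.

**Pivots.** We choose $w_1,\dots,w_n\in[1,2]$, independent of $x^0$, and then $w_0=w_0(x^0)\in[4,5]$, so that the following holds.

> **(G)** For each $j$ and distinct $l,l'\in\{0,\dots,n\}$ with $\alpha_{jl}\alpha_{jl'}\ne0$, the natural logarithms of $w_l|\alpha_{jl}|$ and $w_{l'}|\alpha_{jl'}|$ differ by at least $1/(10m^2)$.

The weights are chosen one at a time. Each new $\ln w_l$ must avoid at most $m^2$ open intervals of length $1/(5m^2)$. This is possible because $1/5<\ln(5/4)$. We take the smallest admissible value, so $w_0$ is measurable.

For $U\subseteq[n]$, the *pivot* $\pi_j(U)$ is the index in $U\cup\{0\}$ that maximizes $w_l|\alpha_{jl}|$. If all these numbers vanish, the pivot is $0$. Define
$$\chi_j(U)=1[\alpha_{j,\pi_j(U)}>0],\qquad \Phi(U)=h_0-\sum_{j=1}^m\chi_j(U)\,h_j .$$
Both depend on $x^0$.

For each $j$, order $[n]$ by decreasing $w_l|\alpha_{jl}|$, breaking ties by index. Let $Z_{j,t}$ be the set of the first $t$ elements. These sets do not depend on $x^0$. Given $x^0$, the value $\chi_j(U)$ depends only on the first element of $U$ in this order, or on $U$ being empty.

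**Typical backgrounds.** Let $x^0\sim\mu$ and $\tau'=1/(16m)$. Let $\mathcal E$ be the event that both of the following hold:

1. $|x^0_l-1/2|>\tau'$ for all $l$;
2. if $D<n$, then $B$ meets $Z_{j,D}$ for all $j$.

The first fails with probability at most $2n\tau'\le1/8$. When $D<n$, the second fails with probability at most $me^{-\rho D}\le1/4$. Hence $\mathbb P(\mathcal E)\ge1/2$.

**Lemma 1 (Small witnesses).** *Let $\mathcal Z$ be a family of at most $M$ distinct subsets of a finite set, each of size at most $D$. Let $G(A)=\sum_{Z\in\mathcal Z}c_Z\,1[A\cap Z=\emptyset]$. Then some subset $A$ with $|A|\le\log_2M$ satisfies*
$$|G(A)|\ge\tfrac13(12D)^{-\log_2M}\,\|c\|_1 .$$

*Proof.* Assume $c\ne0$. For a nonempty $\mathcal X\subseteq\mathcal Z$, call $\sum_{Z\in\mathcal X}|c_Z|$ its mass, and call the mass divided by $|\mathcal X|$ its average. Start from $\mathcal X=\mathcal Z$. Stop as soon as one member of $\mathcal X$ carries at least $2/3$ of its mass.

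Suppose we have not stopped. For each element $l$, let $\mathcal X_l$ be the smaller of $\{Z\in\mathcal X:l\in Z\}$ and $\{Z\in\mathcal X:l\notin Z\}$, breaking ties arbitrarily. At most one member of $\mathcal X$ lies in no $\mathcal X_l$. So the masses of the $\mathcal X_l$ sum to at least a third of the mass of $\mathcal X$. Also,
$$\sum_l|\mathcal X_l|\le\sum_{Z\in\mathcal X}|Z|\le D|\mathcal X|.$$
Hence some nonempty $\mathcal X_l$ has average at least $1/(3D)$ times that of $\mathcal X$. Replace $\mathcal X$ by this family.

Each step at least halves $|\mathcal X|$, so we stop within $\log_2M$ steps. At that point $\mathcal X=\{Z\in\mathcal Z:Z\cap T=T_1\}$ for some $T_1\subseteq T$ with $|T|\le\log_2M$, and
$$\Big|\sum_{Z\in\mathcal X}c_Z\Big|\ge\frac1{3M}(3D)^{-\log_2M}\|c\|_1 .$$
By inclusion–exclusion,
$$\sum_{Z\in\mathcal X}c_Z=\sum_{A'\subseteq T_1}(-1)^{|A'|}\,G\big((T\setminus T_1)\cup A'\big).$$
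This sum has at most $M$ terms, and $M^2=4^{\log_2M}$. The claim follows. ∎

**Lemma 2 (Pivot slopes are visible in the loss).** *There is an absolute constant $C_1$ such that, for all $u\in A\subseteq[n]$,*
$$\mathbb E\big[\Phi_u(A\cup B)^2\,\big|\,\mathcal E\big]\le m^{C_1}\Big(\frac{64|A|}\rho\Big)^{|A|}\,\mathbb E_\mu g^2 .$$

*Proof.* In Steps 1–3, fix $x^0$. Put $U=A\cup B$, $\pi_j=\pi_j(U)$ and $\tau=1/(16|A|)\ge\tau'$. Let $Y$ have independent coordinates that are uniform on $[0,\tau]$ for $l\in A$, uniform on $[0,\tau']$ for $l\in B\setminus A$, and zero elsewhere. Then $\sum_lY_l\le1/8$. Define
$$f^{(l)}(y)=-\sum_{j:\,\pi_j=l}h_{ju}\,1[\ell_j(X(y))>0],\qquad f=h_{0u}+\sum_{l\in U\cup\{0\}}f^{(l)} .$$

*Step 1: each gate takes its pivot state at a known point.* If $\pi_j=0$, then $|\alpha_{jv}|\le5|\alpha_{j0}|$ for all $v\in U$. Since $5/8<1$, gate $j$ equals $\chi_j(U)$ at $Y$. This includes the case in which all these coefficients vanish.

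If $\pi_j=l\ne0$, then $|\alpha_{j0}|\le|\alpha_{jl}|/2$ and $|\alpha_{jv}|\le2|\alpha_{jl}|$ for all $v\in U$. Since $1/2+2/8<1$, gate $j$ equals $\chi_j(U)$ at $Y+e_l$. Thus
$$\Phi_u(U)=f(Y)+\sum_{l\in U}\big[f^{(l)}(Y+e_l)-f^{(l)}(Y)\big]. \tag{4}$$

*Step 2: gates with different pivots switch at different places.* Suppose $\pi_j=l\ne0$ and $\pi_{j'}=l'\ne l$. Along the line $Y+\theta e_l$, gate $j$ switches only at
$$\theta_j=-\ell_j(X(Y))/\alpha_{jl}.$$
If $\alpha_{j'l}=0$, gate $j'$ never switches on this line. Otherwise it switches only at $\theta_{j'}=-\ell_{j'}(X(Y))/\alpha_{j'l}$. In that case, the definition of the pivots and (G) give
$$\Big|\frac{\alpha_{jl'}}{\alpha_{jl}}\Big|\le\frac{w_l}{w_{l'}},\qquad \Big|\frac{\alpha_{j'l'}}{\alpha_{j'l}}\Big|\ge e^{1/(10m^2)}\frac{w_l}{w_{l'}} .$$
Since $w_l/w_{l'}\ge1/5$, these ratios differ by at least $\delta=1/(50m^2)$. So $\theta_j-\theta_{j'}$ is an affine function of $(Y_v)_{v\in U}$ in which some slope, or the constant term, has magnitude at least $\delta$.

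Put $N=6400m^5$. If some slope has magnitude at least $\delta$, then
$$\mathbb P\big(|\theta_j-\theta_{j'}|\le1/N\big)\le\frac2{N\delta\tau'}=\frac1{4m^2}.$$
If no slope does, then $|\theta_j-\theta_{j'}|\ge7\delta/8>1/N$ always. There are at most $m^2$ ordered pairs $(j,j')$. With probability at least $3/4$, all of them are therefore separated by more than $1/N$.

Let $z_{l,t}=Y+(t/N)e_l$ for $l\in U$ and $t=0,\dots,N$. On the event just described, if a gate with pivot $l$ changes between $z_{l,t}$ and $z_{l,t+1}$, then no gate with another pivot does. So the increment of $f^{(l)}$ over this step is either zero or equal to the increment of $f$. Summing the increments in (4) gives
$$|\Phi_u(U)|\le3\sum_{l\in U}\sum_{t=0}^N|f(z_{l,t})|. \tag{5}$$

*Step 3: from slopes to values.* Put $\eta=1/(64m^3(N+1))$, and condition on all coordinates of $Y$ except $Y_u$. A given gate differs between $z_{l,t}$ and $z_{l,t}+\eta e_u$ only if $Y_u$ lies in a certain interval of length $\eta$. So, except with probability at most $mn(N+1)\eta/\tau'\le1/4$, no gate differs at any of these pairs of points. In that case
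$$|f(z_{l,t})|=\frac4\eta\,\big|g(X(z_{l,t}+\eta e_u))-g(X(z_{l,t}))\big| .$$
This identity and (5) hold together with probability at least $1/2$, and $\Phi_u(U)$ does not depend on $Y$. By Cauchy–Schwarz,
$$\Phi_u(U)^2\le\frac{576\,n(N+1)}{\eta^2}\sum_{l\in U}\sum_{t=0}^N\sum_{s\in\{0,1\}}\mathbb E_Y\,g\big(X(z_{l,t}+s\eta e_u)\big)^2. \tag{6}$$

*Step 4: the test points are not too rare under $\mu$.* Now let $x^0\sim\mu$, and fix $l\in[n]$, $t$ and $s$. Consider the law of $X(z_{l,t}+s\eta e_u)$, restricted without normalization to the event that $l\in A\cup B$ and condition 1 of $\mathcal E$ holds. This is a product measure. We bound its factor at each coordinate $v$.

- If $v\in A$, the factor has density at most $4/\tau$ on $[0,1]$. So it is at most $(64|A|/\rho)\,\mu_1$.
- If $v\notin A$ and $v\ne l$, the atom at $0$ stays in place. The intervals $(0,1/2-\tau')$ and $(1/2+\tau',1]$ are translated toward $1/2$ by less than $\tau'$, so they stay disjoint. The factor is at most $\mu_1$.
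- If $v=l\notin A$, the atom is excluded because $l\in B$. The two translated intervals stay in $[0,1]$ but may overlap. The factor is at most $2\mu_1$.

Since $\mathbb P(\mathcal E)\ge1/2$, each term of the sum in (6), taken to be zero when $l\notin U$, has conditional expectation at most $4(64|A|/\rho)^{|A|}\,\mathbb E_\mu g^2$. Finally, $n$, $N$ and $1/\eta$ are bounded by fixed powers of $m$. ∎

**Proof of Theorem 1.** Let $F(A)=\mathbb E[\Phi(A\cup B)\mid\mathcal E]$. By (3), some $u$ has $|F_u([n])|\ge\Delta_i/\sqrt n$. Put $G(A)=F_u(A\cup\{u\})$.

Fix a background in $\mathcal E$. As a function of $A$, the value $\chi_j(A\cup\{u\}\cup B)$ depends only on the first element of $A\cap Z_{j,D}$, or on this set being empty. This is clear if $D=n$, and otherwise it follows from condition 2. The value is therefore a linear combination of the functions $1[A\cap Z_{j,t}=\emptyset]$ for $0\le t\le D$.

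The sets $Z_{j,t}$ do not depend on the background, so averaging preserves this form. Thus $G$ is as in Lemma 1, with at most $mD+1\le m^3$ sets and with $\|c\|_1\ge|G([n])|$. Lemma 1 gives a set $A_1$ with
$$|A_1|\le3\log_2m,\qquad |G(A_1)|\ge\tfrac13(12D)^{-3K}\Delta_i/\sqrt n .$$

Next, restrict $G$ to subsets of $A_1$. For each $j$, the sets $Z_{j,t}\cap A_1$ form a chain. So at most $m|A_1|+1\le4m\log_2m$ distinct sets remain, and their merged coefficients have $\ell_1$ norm at least $|G(A_1)|$. A second application of Lemma 1 gives $A_2\subseteq A_1$ with $|A_2|\le K-1$. For $A=A_2\cup\{u\}$, we obtain
$$|A|\le K,\qquad |F_u(A)|\ge\tfrac19(12D)^{-4K}\Delta_i/\sqrt n .$$

Since $K\le3\ln(4m)$ and $|A|\le n$, we also have $|A|\le3D$. Jensen's inequality and Lemma 2 now yield
$$\mathbb E_\mu g^2\ \ge\ \frac{\Delta_i^2}{81\,n\,m^{C_1}}\,(12D)^{-8K}\Big(\frac\rho{192D}\Big)^K .$$
As $D\ge2$ and $n\le m\le2^K$, the right side is at least $\Delta_i^2\rho^KD^{-CK}$ for an absolute constant $C$. Summing over $i$ and using (1) completes the proof. ∎

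### A.2 Proofs Related to Section 4.2

**Lemma 3 (Decoding by ties).** *Let $v_1,\dots,v_b$ be linear functions of $x_p$ of the form $v_t=\xi+\phi_t^\top x$, where $\xi=\xi(x)\in[0,1]$ on $[0,1]^n$. Suppose that each feature lies in the support of at most $r$ of the vectors $\phi_t$. Call $t$ clean if no active feature lies in the support of $\phi_t$, and let $Q$ be the number of clean indices. For every $\varepsilon>0$, some linear combination $\hat\xi$ of at most $3\cdot2^b$ bias-free ReLU units of $x_p$ satisfies*
$$\mathbb E(\xi-\hat\xi)^2\le\mathbb E\big[\xi^2\,1[Q\le r]\big]+\varepsilon .$$

*Proof.* Let $T\subseteq[b]$ with $|T|>r$. Let $l$ be a feature in the union of the supports of the $\phi_t$, $t\in T$. The vector $(\phi_{tl})_{t\in T}$ has both zero and nonzero entries, so it is not constant. By avoiding finitely many proper subspaces, we can choose $\omega\in\mathbb R^T$ with $\sum_t\omega_t=0$ and $\sum_t\omega_t\phi_{tl}\ne0$ for all such $l$.

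Then $L_T=\sum_{t\in T}\omega_tv_t$ is a linear function of $x_p$. Active values are continuous, so almost surely $L_T=0$ if and only if every $t\in T$ is clean.

Pick any $t\in T$. For $\lambda>0$,
$$\mathrm{ReLU}(\lambda L_T+v_t)+\mathrm{ReLU}(\lambda L_T-v_t)-2\,\mathrm{ReLU}(\lambda L_T)=\max\{|v_t|-\lambda|L_T|,\,0\}.$$
As $\lambda\to\infty$, this converges boundedly and almost surely to $\xi\,1[\text{all of }T\text{ is clean}]$. We combine these terms using the standard inclusion–exclusion formula
$$1[Q>r]=\sum_{|T|>r}(-1)^{|T|-r-1}\binom{|T|-1}r\,1[\text{all of }T\text{ is clean}].$$
The resulting $\hat\xi$ converges in $L^2$ to $\xi\,1[Q>r]$. It remains to take $\lambda$ large. ∎

**Lemma 4 (Lossless completion; folklore).** *Let $q_1,\dots,q_J\in\mathbb R^{n_p}$. There is a tied, bias-free ReLU SAE of width $2(n_p+J)$ with $\mathcal L_{\rm WSAE}=0$ for every $\Gamma$. Each $\mathrm{ReLU}(q_j^\top x_p)$, and each linear function of $x_p$, is a linear readout of its latents.*

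*Proof.* Scale the $q_j$ by a positive factor so that $\sum_jq_jq_j^\top\preceq I$. Let $P$ have as rows the $q_j^\top$ and the rows of $(I-\sum_jq_jq_j^\top)^{1/2}$, so that $P^\top P=I$. Stack $P$ and $-P$ to form $W_m$. Then $W_m^\top\mathrm{ReLU}(W_mx_p)=P^\top Px_p=x_p$. ∎

**Proof of Theorem 2.** Let $b=\lfloor\log_2(m/12)\rfloor$. Then $2\le b\le n$ and $b-1\ge\log_2m-6$. Since $V=\mathbf 1^\perp$, the vector $x-\bar x\mathbf 1$ is a linear function of $x_p$. Apply Lemma 3 with $\xi=\bar x$, $v_t=\bar x-x_t$ and $r=1$, and set
$$\hat x=(x-\bar x\mathbf 1)+\hat\xi\,\mathbf 1.$$
The event $Q\le1$ requires $b-1$ of the first $b$ features to be active, and $\bar x<1$ almost surely. So $\mathbb E[\xi^2\,1[Q\le1]]<b\rho^{b-1}$. For small $\varepsilon$, this gives $\mathcal L_{\rm GT}\le nb\rho^{b-1}$.

Lemma 4 realizes $\hat x$ at width $2(n_p+3\cdot2^b)\le m$, and we pad with zero rows. The statement about limit points follows from this bound and Theorem 1 with $D\le n$. ∎

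**Proof of Theorem 3.** Put $\psi=\rho n/n_p\le n_p^{-c}$. Then
$$n\le\psi^{-1/c^2},\qquad \psi^{1+1/c^2}\le\rho\le\psi. \tag{7}$$
In particular $D\le n\le\rho^{-1/c^2}$, and the lower bound follows from Theorem 1.

For the upper bound, let $r=\lceil2/c\rceil$ and $b=\lfloor\log_2(m/(12n))\rfloor$. For large $n_p$,
$$r<\tfrac13\log_2m\le b\le n_p^{c/4}.$$
By Bertrand's postulate there is a prime $q\in(n_p/(2b),\,n_p/b]$. For large $n_p$, we have $q\ge\sqrt{n_p}\ge b$, and hence $q^{r+1}\ge n$.

Label the features by distinct polynomials $P_1,\dots,P_n$ of degree at most $r$ over $\mathbb F_q$. Take them from $\lceil n/q\rceil$ classes of polynomials modulo additive constants. Identify $[b]$ with $b$ distinct field elements. For $t\in[b]$ and $a\in\mathbb F_q$, let
$$(x_p)_{t,a}=\sum_{l:\,P_l(t)=a}x_l,$$
and set the other $n_p-bq$ rows of $W_p$ to zero. Each sum has at most $\lceil n/q\rceil$ terms.

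For feature $i$, apply Lemma 3 with $\xi=x_i$ and $v_t=(x_p)_{t,P_i(t)}$. Distinct polynomials agree at no more than $r$ points, so the hypothesis of the lemma holds. At most $bn/q$ other features occur in the $v_t$. The event $Q\le r$ requires at least $b/r-1$ of them to be active. For large $n_p$,
$$\rho bn/q\le2b^2\psi\le2\sqrt\psi\le\psi^{1/3}.$$
A union bound over sets of $\lceil b/r-1\rceil$ features gives $\mathbb P(Q\le r)\le\psi^{(b/r-1)/3}$. For small $\varepsilon$, and by (7),
$$\mathcal L_{\rm GT}\le2n\,\psi^{(b/r-1)/3}\le\rho^{\Omega(\log m)}.$$
Lemma 4 realizes all $n$ readouts at width $2(n_p+3n2^b)\le m$. ∎

### A.3 Proofs Related to Section 4.3

**Proof of Theorem 4.** Use two groups of $n$ pre-activations, both affine in $x_p$:
$$x_l-\bar x+5\in[4,6],\qquad \bar x-x_l+2\in[1,3].$$
Top-$(n+1)$ keeps the whole first group and one largest entry of the second. The latents of the second group therefore sum to $\bar x-\min_lx_l+2$. Adding this sum to each latent of the first group and subtracting $7$ gives
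$$\hat x=x-(\min_lx_l)\,\mathbf 1.$$
This is exact unless every feature is active, so $\mathcal L_{\rm GT}\le n\rho^n$.

Suppose that a threshold SAE meets the same bound. Pad it to width $m=\max\{n_m,n\}$, and define $K$ from $m$. Theorem 1 with $D\le n$ gives
$$K\big(\ln(1/\rho)+C\ln n\big)\ge n\ln(1/\rho)-\ln n .$$
For $\rho\le1/2$ this forces $K=\Omega(n/\log n)$, and for $\rho\le1/n$ it forces $K=\Omega(n)$. Since $K\le2\log_2m+3$, both claims follow for large $n$. ∎

## Appendix B Discussions of the Theoretical Framework

**Gates that see the ground truth.** The proof of Theorem 1 never uses that the $\ell_j$ are functions of $x_p$. They may be arbitrary affine functions of $x$. The bound therefore survives even if the SAE is given the true gates $1[x_l>0]$. Perfect detection of the active features does not remove the error in their magnitudes.

**The amplitude law.** Theorem 1 is proved for uniform amplitudes, and it cannot hold for every law. For binary features on a polygon, the rule $\hat x_i=1[x_i-\bar x>1/2-\rho]$ uses $n$ gates. By Hoeffding's inequality, it fails with probability at most $2e^{-n/2}$.

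**What the constructions show.** Theorems 2–4 are statements about expressive power. They use dense latents and readouts chosen with knowledge of $W_p$. Theorems 2 and 3 also rely on large readout weights and on exact ties, which noise would break. They show that the lower bound cannot be substantially improved, and they make no claim about what training finds. We report no experiments.

**Relationship to the closed-form solution.** Our proofs use no theorem of Cui et al. (2026). By Lemma 4, the minimum of the tied reconstruction loss is zero once $n_m\ge2n_p$. In that range, all invertible $\Gamma$ have the same global minimizers. On a triangle, the encoder $W_p^\top$ has positive reconstruction loss, as their Example 2 and continuity show. So its global optimality, asserted in their Theorem 1, does not hold at these widths. We use $W_p^\top$ only as a baseline.
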